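# Approximating the Radius of Local Distance Constrained Bribery

Claude

*Autonomous unpublished manuscript*

## Abstract

In local distance constrained bribery, a briber tries to make a given alternative the unique winner while keeping every preference within distance $\delta$ of the original. Dey proved that this is NP-complete for many voting rules already for small constant $\delta$, and asked for approximation algorithms. We study the smallest sufficient $\delta$, denoted $\mathrm{OPT}$, in the model with no prices and one distance bound for all voters.

Our main result is a polynomial time algorithm for the Borda rule and the maximum displacement distance which achieves $\mathrm{OPT}+O(\mathrm{OPT}^{2/3}\log^2(\mathrm{OPT}+2))$. The error is independent of the numbers of voters and alternatives. For the swap and footrule distances we give a randomized $3$-approximation for Borda, and show that some constant factor loss is unavoidable unless $\mathsf{NP}=\mathsf{RP}$. For these two distances we also give a $3$-approximation for $k$-approval. Unless $\mathsf P=\mathsf{NP}$, the best asymptotic ratio for these distances is exactly $3/2$ for $2$-approval and exactly $4/3$ for Bucklin and simplified Bucklin. For maximin and every Copeland$^\alpha$ rule with $m$ alternatives, approximation within $m^{1-\varepsilon}$ is NP-hard for all three distances.

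## 1 Introduction

Voting is a standard way of turning the preferences of several agents into one decision, and an outsider who can influence those preferences may be able to change the decision. Bribery problems measure how much influence is needed and how hard it is to use. Most models limit the briber's total expenditure. In the model of Dey [Dey21], each voter instead refuses to report a preference that is far from her own.

Dey showed that this problem is NP-complete for $k$-approval, Borda, maximin, Copeland$^\alpha$ and both versions of Bucklin, even if a voter accepts only one or two swaps. Such results leave open how much protection the hardness provides. A briber who cannot find an attack with $\delta$ swaps per voter might easily find one with $\delta+1$. Dey's paper closes by asking for approximation algorithms.

We take the *radius* of a bribery, the largest distance by which any preference is changed, as the quantity to minimize. Problems that are all NP-complete at small radius turn out to behave very differently. The efficient briber's loss ranges from one extra position to a factor almost equal to the number of alternatives.

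| Voting rule | Swap, footrule: algorithm | Swap, footrule: lower bound on ratio | Maximum displacement |
|---|---|---|---|
| $2$-approval | $\frac32\mathrm{OPT}+2$ [Thm 4] | $3/2$ [Thm 13] | exact [Dey21] |
| $k$-approval, $k\ge3$ | $2\,\mathrm{OPT}+\min\{\mathrm{OPT},2k\}$ [Thm 4] | $3/2$ [Thm 13] | exact [Dey21] |
| Borda | $3\,\mathrm{OPT}$, randomized [Thm 6] | $1+\varepsilon_0$ [Thm 14] | $\mathrm{OPT}+\tilde O(\mathrm{OPT}^{2/3})$ [Thm 7] |
| Maximin, Copeland$^\alpha$ | $(m-1)\,\mathrm{OPT}$, trivial | $m^{1-\varepsilon}$ [Thm 15] | same two bounds |
| Simplified Bucklin | $\frac43\mathrm{OPT}+11$ [Thm 5] | $4/3$ [Thm 16] | exact [Dey21] |
| Bucklin | $\frac43\mathrm{OPT}+11$ [Thm 5] | $4/3$ [Thm 16] | $\mathrm{OPT}+1$ [Thm 5] |

*Table 1: Results for the model without prices. The lower bounds hold even if an additive constant is allowed. Plurality and veto are solvable exactly [Dey21].*

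### 1.1 Contribution

For every rule and distance in Table 1, we determine whether the loss is of lower order than $\mathrm{OPT}$, a constant factor, or polynomial in $m$. The constants for Borda and for $k$-approval with $k\ge3$ under the swap and footrule distances remain open.

The main result is Theorem 7. Its difficulty is that enlarging the radius by $\Delta$ may bring the distinguished alternative only $\Delta$ Borda points in total, since it may be first in all preferences but one. Rounding errors must therefore cancel across all the voters, for every alternative at once. We round a fractional bribery so that its errors nearly cancel along every interval of every resulting preference. We then show that errors of this form can be repaired by short moves. By Theorem 14, no such result holds for the other two distances unless $\mathsf P=\mathsf{NP}$.

### 1.2 Related Work

Faliszewski et al. [FHH09] began the computational study of bribery, and Elkind et al. [EFS09] introduced prices for swaps. Obraztsova and Elkind [OE12] minimize the distance between a single manipulator's true and reported preferences. Yang et al. [YSG19], Baumeister et al. [BHR19], and Anand and Dey [AD21] study the exact complexity of other distance restricted attacks.

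Known approximation results for swap and shift bribery concern the total price. Swap bribery is inapproximable for many rules [EF10], while shift bribery has an approximation scheme for scoring rules [FMS21]. With unit prices, the total number of swaps can be minimized exactly for $k$-approval [DS12]. We know of no earlier approximation algorithms for the radius.

The closest algorithmic work is by Keller et al. [KHH19]. They round a configuration linear program for Borda manipulation by $n$ voters, with score error $O(n\sqrt{m\log m})$. We start from a program of the same kind, but need an error that depends on neither $n$ nor $m$. We also use the iterated rounding of Beck and Fiala [BF81], its application to dyadic intervals [Bec81], and the slicing of fractional assignments into unit pieces due to Shmoys and Tardos [ST93]. Our reductions use scheduling gadgets from [LST90, EKS14].

Section 2 gives definitions and tools, Section 3 the algorithms, and Section 4 the hardness results. Section 5 lists open questions.

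## 2 Preliminaries

### 2.1 Voting and Voting Rules

We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. Let $A$ be a set of $m$ alternatives. A *preference* is a bijection $p:A\to[m]$, with position $1$ at the top. A *profile* is a tuple $(p_i)_{i\in[n]}$.

- **$k$-approval.** The winners are the alternatives that appear most often in the first $k$ positions.
- **Borda.** The winners minimize their *total* $\sum_i p_i(a)$.
- **Maximin.** The *margin* of $a$ over $b$ is the number of voters preferring $a$ to $b$ minus the number preferring $b$ to $a$. The winners maximize their smallest margin.
- **Copeland$^\alpha$**, $\alpha\in[0,1]$. An alternative scores $1$ for each positive margin and $\alpha$ for each zero margin. The highest score wins.
- **Simplified Bucklin and Bucklin.** An alternative has a *majority at level $k$* if more than $n/2$ voters place it in the first $k$ positions. Let $k$ be the least level at which some alternative has a majority. All alternatives with a majority at this level are simplified Bucklin winners. Those that appear most often in the first $k$ positions are Bucklin winners.

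Thus $c$ is the unique simplified Bucklin winner exactly when, at some level, only $c$ has a majority.

### 2.2 Distance Function

When $p$ is changed to $q$, the *displacement* of $a$ is $q(a)-p(a)$; positive displacement is downward. The *swap distance* counts the inversions, that is, the pairs ordered differently in $p$ and $q$. The *footrule distance* is $\sum_a|q(a)-p(a)|$, and the *maximum displacement distance* is $\max_a|q(a)-p(a)|$. We have $d_{\rm swap}\le d_{\rm footrule}\le2d_{\rm swap}$ [DG77]. The downward displacements sum to $d_{\rm footrule}/2$, and so do the upward ones.

**Definition 1 (Bribery radius).** Fix a voting rule and a distance $d$. The input is a profile $(p_i)$ and an alternative $c$; the other alternatives are *rivals*. A profile $(q_i)$ is *successful* if $c$ is its unique winner. Its *radius* is $\max_i d(p_i,q_i)$. We let $\mathrm{OPT}$ be the least radius of a successful profile.

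Dey's decision problem asks whether $\mathrm{OPT}\le\delta$. An algorithm *achieves* a bound if, whenever $\mathrm{OPT}$ is finite, it returns a successful profile with at most that radius. Our algorithms first test whether $\mathrm{OPT}=0$. They then *guess* $\delta=\mathrm{OPT}\le m^2$, and sometimes one more integer, by trying all values and keeping the best successful output.

For a set $S$ of $k$ alternatives, define
$$\mathrm{cost}_p(S)=\sum_{a\in S}p(a)-\frac{k(k+1)}2=\sum_{j\in[m]}\Big(\min\{j,k\}-|\{a\in S:p(a)\le j\}|\Big).\tag{1}$$
This also equals the sum of $|p(a)-k|$ over the alternatives that enter or leave the first $k$ positions when $S$ is placed there.

**Lemma 2.**

1. The least swap distance needed to place $S$ in the first $k$ positions is $\mathrm{cost}_p(S)$, and the least footrule distance is twice that. Hence, for $k$-approval and simplified Bucklin, the footrule optimum is twice the swap optimum.
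2. A successful profile for simplified Bucklin is successful for Bucklin. The simplified Bucklin optimum exceeds the Bucklin optimum by at most $1$, or by at most $2$ for the footrule distance.

*Proof.* (1) The members of $S$ have net upward displacement $\mathrm{cost}_p(S)$, which gives both lower bounds. Moving them up one by one, in their original order, attains both.

(2) The first claim is immediate. Suppose $c$ is the unique Bucklin winner, at level $k$. If $k=1$, no rival has a majority at that level. Otherwise move $c$ up one position wherever it is not first. Then only $c$ has a majority at level $k-1$. ∎

### 2.3 Rounding Tools

**Lemma 3.** Given preferences $\sigma_i$ and rationals $g_i(a)$, we can round the $g_i(a)$ to integers in polynomial time so that each of the following becomes its floor or its ceiling: each entry, each sum $\sum_i g_i(a)$, and each sum of $g_i$ over a prefix of $\sigma_i$.

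*Proof.* The sums are indexed by two laminar families, so the constraint matrix is totally unimodular [Sch03]. ∎

For a multiset $S$ of numbers, the *permutahedron* $\Pi(S)$ is the convex hull of all orderings of $S$. We use three standard facts [Rad52, Sch03].

- A vector lies in $\Pi(S)$ exactly when, for each $s$, any $s$ coordinates sum to at most the $s$ largest members of $S$, with equality for $s=|S|$.
- A vector satisfying only the inequalities is coordinatewise at most some point of $\Pi(S)$.
- Every face is a product of permutahedra. A factor with $s$ coordinates is a point or has dimension $s-1$.

Suppose $y=(y_i(a))$ lies in a product of permutahedra. The pair $(i,a)$ *floats* if its coordinate is not constant on the smallest face containing $y$. If $F>0$ pairs float, this face has dimension at least $F/2$. Take fewer than $F/2$ linear equations satisfied by $y$. Any vertex of their intersection with the face lies in a smaller face, and can be found by linear programming.

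We call the repetition of this step a *walk*. A walk reaches a vertex of the product in polynomially many steps. A coordinate that has stopped floating never changes again.

## 3 Polynomial Time Algorithms

We begin with $k$-approval, where rounding a flow suffices.

**Theorem 4.** For $k$-approval with the swap or footrule distance, a polynomial time algorithm achieves $2\,\mathrm{OPT}+\min\{\mathrm{OPT},2k\}$, even if $k$ is part of the input. For $k=2$, one achieves $\frac32\mathrm{OPT}+2$.

*Proof.* By Lemma 2 it suffices to treat the swap distance. Guess $\delta$ and the final score $s$ of $c$. Find $x_i(a)\in[0,1]$ with
$$\sum_a x_i(a)=k,\qquad \sum_a p_i(a)x_i(a)-\frac{k(k+1)}2\le\delta\qquad(i\in[n]),$$
such that $\sum_i x_i(a)$ is $s$ for $c$ and at most $s-1$ for rivals. Also require $x_i(a)=1$ if $p_i(a)\le k-\delta$, and $x_i(a)=0$ if $p_i(a)>k+\delta$. An optimal profile gives a solution.

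Round by Lemma 3 along the $p_i$. The resulting approval sets make $c$ the unique winner. For each voter, fewer than $\delta+\min\{\delta,k\}$ prefix sums can be fractional. By (1), each set costs at most $2\delta+\min\{\delta,k\}$.

For $k=2$, also require $\sum_{a:\,p_i(a)\le2+\delta/2}x_i(a)\ge1$. An optimal profile satisfies this, and rounding preserves it. The entering alternatives then cost at most $\delta+\delta/2$, and the leaving ones at most $1$. ∎

For the Bucklin rules, we spend part of the radius on lowering the winning level. What remains is a matching problem in a general graph.

**Theorem 5.** For Bucklin and simplified Bucklin with the swap or footrule distance, a polynomial time algorithm achieves $\frac43\mathrm{OPT}+11$. For Bucklin with the maximum displacement distance, one achieves $\mathrm{OPT}+1$.

*Proof.* Under maximum displacement $\delta$, a $k$-set can be placed first exactly when it contains the first $(k-\delta)^+$ alternatives and lies within the first $k+\delta$. So simplified Bucklin is solved exactly by flows, as in [Dey21], and Lemma 2 gives the second claim. For the first, it suffices by Lemma 2 to achieve $\frac43\delta+4$ for simplified Bucklin with the swap distance.

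Guess $\delta$ and a level $k$ at which only $c$ has a majority in an optimal profile. Let $b=k-\lfloor\delta/3\rfloor-1$ and $\gamma_i=(p_i(c)-k)^+$. If $b\le3$, move $c$ to the top wherever $\gamma_i\le\delta$. This gives $c$ a majority at level $1$ with radius at most $\frac43\delta+3$. Assume now that $b>3$.

Call a rival $a$ *deep* for voter $i$ if $p_i(a)\le b$. Its *size* there is $k-p_i(a)$, which exceeds $\delta/3$. Its *demand* is
$$t(a)=\big(|\{i:p_i(a)\le b\}|-\lfloor n/2\rfloor\big)^+.$$
Give each voter the following slots. The numbers are size limits, in units of $\delta$.

| Value of $\gamma_i/\delta$ | Slots |
|---|---|
| $[0,1/6]$ | $0^*,\ 0^*,\ 1,\ 1/2$ |
| $(1/6,1/3]$ | $0^*,\ 1^*,\ 5/6,\ 1/2$ |
| $(1/3,2/3]$ | $0^*,\ 1^*,\ 2/3$ |
| above $2/3$ | $1^*,\ 1^*$ |

A slot can hold one deep rival within its limit. If $\gamma_i\le\delta$, then $c$ may instead occupy both starred slots. We seek a placement that puts each rival $a$ in slots of $t(a)$ distinct voters, and places $c$ with a majority of the voters.

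*A placement exists.* In the optimal profile, each rival $a$ leaves the first $k$ positions in at least $t(a)$ preferences where it is deep. For one voter, the sizes of these rivals sum to at most $\delta$, and to at most $\delta-\gamma_i$ if $c$ ends in the first $k$ positions. So there are at most two of them, and if there are two, the smaller has size at most $\delta/2$. Without $c$, they fit in every row. With $c$, they fit in the unstarred slots:

- in row 1 these slots have limits $\delta$ and $\delta/2$;
- in row 2 all sizes are below $5\delta/6$;
- in row 3 there is at most one rival, of size below $2\delta/3$;
- in row 4 there is none.

*A placement can be found.* For every rival $a$ deep for $i$, create a path $a,v_{ia},w_{ia}$, and join $w_{ia}$ to the slots of $i$ that can hold $a$. If $\gamma_i\le\delta$, join the two starred slots by an edge of weight $1$. All other edges have weight $0$. Require degree $t(a)$ at $a$, degree $1$ at $v_{ia}$ and $w_{ia}$, and degree at most $1$ at slots. Such subgraphs correspond to placements, and their weight counts the placements of $c$. One of maximum weight can be found in polynomial time [Sch03].

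*A placement gives a bribery.* In each preference, move the at most three placed rivals to the end of the first $b$ positions. Each costs at most its size minus $\delta/3$. If $c$ is placed, then move it into the first $b-3$ positions, at cost at most $\gamma_i+\delta/3+4$. Only $c$ now has a majority at level $b-3$.

Apart from the additive $4$, the costs with $c$ in the four rows are at most
$$\tfrac12+\tfrac23+\tfrac16,\qquad \tfrac23+\tfrac12+\tfrac16,\qquad 1+\tfrac13,\qquad \tfrac43$$
times $\delta$. Without $c$, they are at most $\frac56$, $\frac43$, $1$ and $\frac43$ times $\delta$. ∎

We now turn to the Borda rule.

**Theorem 6.** For Borda with the swap or footrule distance, a randomized polynomial time algorithm achieves $3\,\mathrm{OPT}$ with high probability.

*Proof.* Guess $\delta$. Let $h=\delta$ for the swap distance and $h=\delta/2$ for the footrule distance. Let $\mathcal F_i$ consist of the preferences within footrule distance $2h$ of $p_i$, with one exception. In the swap case, if $p_i(c)>h+1$, it contains only the preference obtained by moving $c$ up $h$ positions.

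The product of the $\mathcal F_i$ contains a successful profile. To justify the exception, note that an adjacent swap raises $q(a)-q(c)$ by at most $1$, unless it exchanges $a$ and $c$. Such exchanges contribute $+2$ and $-2$ alternately. So $h$ swaps gain at most $h+1$ if $a$ is among the $h$ alternatives just above $c$, and at most $h$ otherwise. Moving $c$ up attains all these bounds at once.

*A fractional solution.* We compute distributions on the $\mathcal F_i$, of polynomial support, whose expected totals satisfy $z_a\ge z_c+1/2$ for all rivals. Totals are at most $nm$. By the multiplicative weights method [AHK12], it therefore suffices to find, for any probability vector $w$ on the rivals, preferences $q_i\in\mathcal F_i$ with
$$\sum_i\sum_{a\ne c}w_a\big(q_i(a)-q_i(c)\big)\ge3/4.$$
The maximum is at least $1$. Rounding $w$ to multiples of $1/(8nm^2)$ changes the value of any profile by at most $1/8$, so it suffices to maximize for the rounded weights. For each voter, this is a perfect matching problem between alternatives and positions with two polynomially bounded integer weights: the scaled objective and the footrule cost. Encode the two as one weight and try all target values. A perfect matching of a prescribed polynomially bounded weight can be found in randomized polynomial time [MVV87].

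*Rounding.* Let $s_i$ be the current support size for voter $i$, and let $\mu_i(a)$ be the least position of $a$ in this support. Call a rival *safe* if $\sum_i\mu_i(a)\ge z_a-2h$. Supports will only shrink, so safe rivals stay safe. We keep the expected total of every unsafe rival at $z_a$. If $s_i\ge2$, then
$$\sum_a\big(\mathbb E\,q_i(a)-\mu_i(a)\big)=\sum_a\big(p_i(a)-\mu_i(a)\big)\le s_ih\le2h(s_i-1),$$
and the left side vanishes if $s_i=1$. Its terms are nonnegative, and each unsafe rival contributes more than $2h$ over all voters. So while the dimension $\sum_i(s_i-1)$ is positive, it exceeds the number of unsafe rivals.

Among the distributions on the current supports that satisfy these equations, take a vertex minimizing the expected total of $c$. Some support shrinks. Repeating gives a profile in which $c$ has total at most $z_c$ and every rival has total greater than $z_c-2h$.

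Finally, in every preference move $c$ up $2h$ positions, stopping at the top. Either $c$ is now first everywhere, or its total has dropped by at least $2h$. In both cases it is the unique winner.

The footrule radius is at most $6h$. In the swap case, an exceptional voter makes at most $3h$ swaps. Every other voter ends with $c$ first, and so has at most $h$ inversions involving $c$ and at most $2h$ among the rivals. ∎

The rest of this section proves our main result.

**Theorem 7.** For Borda with the maximum displacement distance, a deterministic polynomial time algorithm achieves
$$\mathrm{OPT}+O\big(\mathrm{OPT}^{2/3}\log^2(\mathrm{OPT}+2)\big).$$
The implied constant is absolute.

Guess $\delta\ge1$ and put $T=\sum_i\max\{1,p_i(c)-\delta\}$. In an optimal profile every rival has total at least $T+1$. For a positive integer $\Delta$, a *$\Delta$-solution* is a family of injections $u_i:A\to[m+\Delta]$ such that

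- the image of each $u_i$ contains $[m-\Delta]$;
- $|u_i(a)-p_i(a)|\le\delta+\Delta$ for all $i$ and $a$;
- $\sum_iu_i(a)\ge T+1-\Delta$ for every rival $a$.

Thus a few positions near the bottom may be left empty. We first show that this is harmless.

**Lemma 8.** A $\Delta$-solution yields, in polynomial time, a successful profile of radius at most $\delta+3\Delta$.

*Proof.* Let $\theta=2\Delta/m$. If $\theta\ge1$, move $c$ to the top of every $p_i$. Otherwise let $q_i$ rank the alternatives by $u_i$, so that $u_i-\Delta\le q_i\le u_i$.

If $u_i(a)\le m-\Delta$, then $q_i(a)=u_i(a)$. If not, then $q_i(a)-1\ge m-\Delta\ge(1-\theta)(m+\Delta)$. In both cases $q_i(a)-1\ge(1-\theta)(u_i(a)-1)$. So every rival satisfies
$$\sum_i(q_i(a)-1)>(1-\theta)(T-n)-\Delta.\tag{2}$$

Let $v_i=(p_i(c)-\delta-1)^+$, so that $\sum_iv_i=T-n$. Move $c$ to position $1+(v_i-3\Delta)^+$ of $q_i$. This move is not downward, so (2) still holds, and the radius is at most $\delta+3\Delta$.

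If all $v_i\le3\Delta$, then $c$ is first everywhere. Otherwise, since $v_i\le m$,
$$\sum_i(v_i-3\Delta)^+\le\sum_i(v_i-2\Delta)^+-\Delta\le(1-\theta)(T-n)-\Delta,$$
and $c$ is the unique winner by (2). ∎

A *configuration* of $a$ is a vector $r\in[m]^n$ with $|r_i-p_i(a)|\le\delta$ for all $i$, and with $\sum_ir_i\ge T+1$ if $a$ is a rival. We compute a distribution on the configurations of each alternative such that the marginals $X_i(a,j)=\Pr[r_i(a)=j]$ satisfy
$$\sum_aX_i(a,j)=1\qquad(i\in[n],\ j\in[m]).\tag{3}$$
An optimal profile shows that this is feasible. Configurations are paths in an acyclic graph whose nodes record a voter index and a partial sum. So a flow formulation and a path decomposition give, in polynomial time, a solution of polynomial support.

Our first rounding procedure is useful when there are few voters.

**Lemma 9.** An $O(n^2\log^2(2\delta))$-solution can be computed in polynomial time.

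*Proof.* Let $K$ be the power of two with $2\delta<K\le4\delta$, and let $\tau=1+\log_2K$. A *test* is a voter $i$ together with an interval $J\subseteq[m]$ of the form $(0,vK]$, or $(v2^s,(v+1)2^s]$ with $2^s<K$.

The variables are the probabilities of the configurations. The variable of a configuration $r$ of $a$ is *relevant* to $(i,J)$ if $r_i\in J$ and some position within $\delta$ of $p_i(a)$ lies outside $J$. Each variable is relevant to at most $n\tau$ tests. The expected number of alternatives with $r_i(a)\in J$ is a constant plus the sum of the relevant variables.

Suppose $F>0$ variables are fractional, and freeze the others. Keep the probabilities of each alternative summing to $1$; this takes at most $F/2$ equations. Keep the sum of every test that has more than $2n\tau$ fractional relevant variables; this takes fewer than $F/2$ equations. A vertex of the resulting polytope has a new integral variable. Repeating selects one configuration for each alternative and changes each test by at most $2n\tau$.

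Every prefix $[j]$ is a disjoint union of at most $\tau$ test intervals. By (3), the number of alternatives with $r_i(a)\le j$ is therefore within $2n\tau^2$ of $j$. Let $u_i$ rank the alternatives by $r_i$, breaking ties arbitrarily. Then $|u_i(a)-r_i(a)|\le2n\tau^2$, so $(u_i)$ is a $2n^2\tau^2$-solution. ∎

With many voters we cannot add up the errors. The next lemma repairs errors that are small on every interval, with a loss independent of $n$.

**Lemma 10.** Let $H$ be a positive integer, let $\sigma_i$ be preferences, and let $g_i:A\to\mathbb Q\cap[-H,H]$. Suppose that $g_i$ sums to at most $H^2$ on every set of alternatives consecutive in $\sigma_i$. In time polynomial in the input size and $H$, we can compute injections $u_i:A\to[m+6H]$, with images containing $[m-6H]$, such that for all $i$ and $a$,
$$|u_i(a)-\sigma_i(a)|\le6H,\qquad\sum_iu_i(a)\ge\sum_i\big(\sigma_i(a)+g_i(a)\big)-17H.$$

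*Proof.* Round $g$ by Lemma 3. Its entries stay in $[-H,H]$, its interval sums are at most $H^2+1$, and each $\sum_ig_i(a)$ drops by less than $1$.

Fix a voter, omit the index $i$, and let $h=2H$. Append dummy alternatives with $g=0$ so that $\sigma$ splits into consecutive blocks $B_1,\dots,B_N$ of size $2h$, with $B_N$ consisting of dummies. Write $g(U)=\sum_{a\in U}g(a)$, and define
$$f_0=hH,\qquad f_j=\max\{hH,\ f_{j-1}+g(B_j)\}.$$
Then $f_j-hH$ is the sum of $g$ on a possibly empty interval. Hence $hH\le f_j\le3H^2+1\le h^2$.

For each $1\le j<N$, interleave the second half of $B_j$ with the first half of $B_{j+1}$. Keep the order within each half, and create exactly $f_j$ inversions. Let $S_j$ be the set of positions now occupied by $B_j$. Within each block the order is preserved and the displacements are nondecreasing.

Let $j<N$ and $U\subseteq B_j$ with $|U|=s$. We claim that the last $s$ members of $B_j$ have total displacement at least $g(U)$. If $s\le h$, their displacement is at least $sf_j/h\ge sH\ge g(U)$. If $s>h$, it is at least
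$$f_j-\frac{s-h}{h}f_{j-1}=f_j-f_{j-1}+\frac{2h-s}{h}f_{j-1}\ge g(B_j)+(2h-s)H\ge g(U).$$
This bound also holds for $j=1$, where the first half does not move.

Consequently $\sum_{a\in U}(\sigma(a)+g(a))$ is at most the sum of the $s$ largest members of $S_j$. So some point $y\in\Pi(S_j)$ satisfies $y\ge\sigma+g$ on $B_j$.

Find such points for all voters and all $j<N$, and perform a walk. Keep $\sum_iy_i(a)$ fixed for each $a\in A$ with at least three floating pairs. This uses at most $F/3$ equations. The walk ends with a bijection from each $B_j$ to $S_j$. Each $S_j$ has diameter less than $4h$, so each alternative loses at most $8h=16H$ in total.

Every alternative, including the dummies, ends within $3h=6H$ of its position in $\sigma_i$. Restricting to $A$ gives the required injections. ∎

It remains to round the linear program so that Lemma 10 applies. Let $\lambda=\max\{8,\lceil\delta^{1/3}\rceil\}$.

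**Lemma 11.** If $n\ge\lambda$, an $O(\lambda^2)$-solution can be computed in polynomial time.

*Proof.* Put $x_i(a)=\sum_jjX_i(a,j)$, so that $\sum_ix_i(a)\ge T+1$ for every rival. Let $W=3\lambda^3$ and $\nu=3\lambda$.

*Step 1: a product of permutahedra containing $x$.* Cut each $p_i$ into groups of $\lambda^2$ consecutive alternatives; the last group may be smaller. The *window* of a group is its interval of positions extended by $\delta$ on both sides. Windows have length less than $W$. For a given voter, each point lies in at most $2\delta/\lambda^2+2\le\nu$ windows.

A group $G$ puts mass $\sum_{a\in G}X_i(a,j)$ on position $j$, all inside its window. Slice this mass, in order of position, into $|G|$ pieces of mass $1$. Let $S_G$ be the multiset of the mean positions of the pieces. Any $s$ members of $G$ carry mass $s$, so their values $x_i(a)$ sum to at most the $s$ largest means. Equality holds for $s=|G|$. Thus the restriction of $x_i$ to $G$ lies in $\Pi(S_G)$.

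Let $s_1\le\dots\le s_m$ be the means of all the pieces for voter $i$. We claim that for every $j\in[m]$,
$$|s_j-j|\le\nu,\qquad0\le\sum_{l\le j}(s_l-l)\le2\nu W.\tag{4}$$
By (3), every position carries mass $1$. At most $\nu$ pieces have mass both inside and outside $[j]$, since each group has at most one such piece. So at least $j-\nu$ means are at most $j$, and at most $j+\nu$ means are less than $j+1$. This gives the first bound.

The means of any $j$ pieces sum to at least $1+\dots+j$. For the upper bound, choose $j$ pieces consisting of all those inside $[j]$ and some of those straddling its end. Their combined mass is obtained from the uniform mass on $[j]$ by moving at most $\nu$ units a distance of at most $2W$. This proves (4).

*Step 2: a walk with corrections.* We perform a walk in the product of the $\Pi(S_G)$, starting from $y=x$. Write
$$E(a)=\sum_i\big(y_i(a)-x_i(a)\big).$$
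As soon as at most four pairs $(i,a)$ float, we *release* $a$. At that moment we fix a set $V_a$ of $n-4$ voters $i$ for which $(i,a)$ does not float. Define the correction
$$e_i(a)=\begin{cases}-E(a)/(n-4)&\text{if $a$ is released and }i\in V_a,\\0&\text{otherwise.}\end{cases}$$
We will keep $E(a)=0$ until $a$ is released. Therefore, at all times,
$$\sum_i\big(y_i(a)+e_i(a)\big)=\sum_ix_i(a),\qquad|e_i(a)|\le\frac{4W}{n-4}\le\frac{8W}n.\tag{5}$$

For a real interval $J$, let
$$Q_i(J)=\sum_{a:\ y_i(a)\in J}e_i(a).$$
This is an affine function on the current face, because $e_i(a)$ can be nonzero only after $y_i(a)$ has become fixed. Releasing an alternative does not change its value.

Let $\ell=n\lambda$ and $\kappa=\lceil W/\ell\rceil\le3\lambda+1$. Partition the line into *cells* $(v\kappa\ell,(v+1)\kappa\ell]$. The *segments* of a cell are its $\kappa$ initial parts of lengths $\ell,2\ell,\dots,\kappa\ell$.

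For a voter $i$ and a cell $C$, consider the alternatives whose window for voter $i$ meets $C$. The *load* of $(i,C)$ is the number of floating pairs $(i',a)$, over all voters $i'$, in which $a$ is one of these alternatives. A window meets at most two cells. So if $F$ pairs float, the loads sum to at most $2nF$.

In each step of the walk we impose:

1. $E(a)=0$ for every unreleased $a$;
2. $Q_i(C)=0$ whenever $(i,C)$ has load greater than $16n$;
3. $Q_i(J)=0$ for all segments $J$ of $C$, whenever $(i,C)$ has load greater than $16n\kappa$.

These equations hold at the current point, since they hold initially and loads never increase. Their number is at most $F/5+F/8+F/8<F/2$, so the walk can proceed.

Suppose an equation for $(i,C)$ is first omitted when the load is $L$. An alternative with $f$ floating pairs at that time later changes its contribution by at most $fW/(n-4)$. This also holds if it is still unreleased, because then $E(a)=0$. Only alternatives whose window meets $C$ contribute, so the total change is at most $2LW/n$. At the end of the walk, all cells $C$ and segments $J$ therefore satisfy
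$$|Q_i(C)|\le32W,\qquad|Q_i(J)|\le32\kappa W=O(\lambda^4).\tag{6}$$

*Step 3: interval sums.* The final $y_i$ is an ordering of $s_1,\dots,s_m$. Choose a preference $\sigma_i$ with $y_i(a)=s_{\sigma_i(a)}$. By (4),
$$|\sigma_i(a)-y_i(a)|\le\nu,\qquad|\sigma_i(a)-p_i(a)|\le\delta+\lambda^2+\nu.$$

Let $I$ be an interval of positions. Shrink it by $\nu$ at both ends, and then to a possibly empty half-open interval $J$ whose endpoints are multiples of $\ell$. Every $a$ with $y_i(a)\in J$ has $\sigma_i(a)\in I$. Only $O(\ell)$ other alternatives have $\sigma_i(a)\in I$, and by (5) their corrections total $O(\ell W/n)=O(\lambda^4)$ in absolute value.

The interval $J$ is obtained from at most $|I|/\ell+1$ whole cells by adding at most one segment and removing at most one. Since $32W/\ell=96\lambda^2/n$, the bounds (6) give
$$\sum_{a:\ \sigma_i(a)\in I}e_i(a)\le\frac{96\lambda^2}n|I|+O(\lambda^4).\tag{7}$$

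Now set
$$g_i(a)=y_i(a)-\sigma_i(a)+e_i(a)-96\lambda^2/n.$$
By (4), (5) and $n\ge\lambda$, we have $|g_i(a)|=O(\lambda^2)$. By (4) and (7), the sum of $g_i$ on any interval of $\sigma_i$ is at most $O(\lambda^4)$. By (5), every rival satisfies
$$\sum_i\big(\sigma_i(a)+g_i(a)\big)\ge T+1-96\lambda^2.$$
Lemma 10, with $H$ a sufficiently large constant multiple of $\lambda^2$, gives an $O(\lambda^2)$-solution. ∎

*Proof of Theorem 7.* Use Lemma 9 if $n<\lambda$, and Lemma 11 otherwise. In both cases we obtain an $O(\delta^{2/3}\log^2(2\delta))$-solution. Apply Lemma 8. ∎

## 4 Hardness Results

We say that *beating ratio $\rho$ is NP-hard* if, for all constants $\rho'<\rho$ and $C$, achieving $\rho'\,\mathrm{OPT}+C$ is NP-hard. To prove this, we produce gaps at arbitrarily large radius. Since a successful profile can be checked, our bounds also apply to randomized algorithms unless $\mathsf{NP}=\mathsf{RP}$.

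An instance of *3-dimensional matching* consists of disjoint sets $X,Y,Z$ of size $t$ and $N$ triples in $X\times Y\times Z$. Petrank [Pet94] proved the following for some constants $B\ge3$ and $\eta_0>0$. Even if each element lies in at least one and at most $B$ triples, it is NP-hard to distinguish instances with $t$ disjoint triples from those with at most $(1-\eta_0)t$. We combine this with the reduction of Lenstra et al. [LST90].

**Lemma 12.** Consider $N$ machines, $2t$ jobs of size $1$ and $N-t$ jobs of size $2$. Each job is eligible on at most $B$ machines. Each machine has at most two eligible jobs of size $1$ and at most $B$ of size $2$. For some constant $\eta>0$, it is NP-hard to distinguish the following cases.

- **Yes:** all jobs can be assigned to eligible machines so that every load is $2$.
- **No:** every partial assignment to eligible machines with loads at most $2$ omits at least $\eta N$ jobs.

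*Proof.* The machines are the triples. Each element of $Y\cup Z$ gives one job of size $1$. Each $x\in X$ gives $\deg(x)-1$ jobs of size $2$. A job is eligible on the triples containing its element. A perfect matching gives a Yes instance.

Suppose a partial assignment omits $u$ jobs. At most $2u$ machines are not full, so at least $t-3u/2$ machines hold two small jobs. These triples are disjoint on $Y\cup Z$. The number of them containing $x$ is at most one plus the number of omitted jobs of $x$. Deleting at most $u$ of them leaves at least $t-5u/2$ disjoint triples. Since $N\le Bt$, we may take $\eta=2\eta_0/(5B)$. ∎

By taking disjoint copies, we may assume that $N$ exceeds any given constant.

**Theorem 13.** For $k$-approval with any fixed $k\ge2$ and the swap or footrule distance, beating ratio $3/2$ is NP-hard.

*Proof.* By Lemma 2 it suffices to treat swaps. Take an instance of Lemma 12. Let $L>B$ be a large integer and $s=kN+1$. We specify only the *front* of each preference, meaning its first $k+3L$ positions. The alternatives are $c,u,v$, the jobs, a set $\Omega$ of size $k+3L$, and dummies, each of which occurs in one front. There are three kinds of preferences.

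1. Each cyclic shift of a fixed ordering of $\Omega$ is the front of $N$ preferences.
2. A *fixed preference for $a$* starts with $a$, then $k-1$ dummies, then $3L$ members of $\Omega$. There are $s$ of these for $c$, $s-1$ for $v$, $s-1-(N-t)$ for $u$, and $s-2$ for each job.
3. Each machine has a preference starting with $k-2$ dummies, then $u$, then $v$. Its eligible small jobs occupy consecutive positions from $k+L$, and its eligible large jobs consecutive positions from $k+2L$. The rest of the front comes from $\Omega$.

In a Yes instance, let a machine approve its large job instead of $v$, or its two small jobs instead of $u$ and $v$. Then $c$ scores $s$ and every rival at most $s-1$. Thus $\mathrm{OPT}\le2L+B$.

Suppose a successful profile has radius less than $3L$. Only members of a front can be approved, so $c$ scores at most $s$. The first kind of preference already gives $|\Omega|(s-1)$ points to $\Omega$. Hence no member of $\Omega$ is approved elsewhere, and the fixed preferences keep their approval sets.

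So the machines never approve $v$, approve $u$ at most $N-t$ times, and approve each job at most once. They give at least $2N$ approvals to non-dummies, so they approve all $N+t$ jobs. Each machine makes at least $L$ swaps per unit of job size that it approves. Therefore every load is at most $2$, and we have a Yes instance. ∎

The next result separates the swap and footrule distances from maximum displacement. Under Borda, a long move can usually be split among several voters. We prevent this by making short moves consume a scarce resource.

**Theorem 14.** There is $\varepsilon_0>0$ such that, for Borda with the swap or footrule distance, beating ratio $1+\varepsilon_0$ is NP-hard.

*Proof.* Take an instance of Lemma 12 and let $\delta=10N$. The *length* $|a|$ of a job is $\delta/2$ times its size, so the lengths sum to $N\delta$. Put $g(a)=0.8|a|$.

Colour the jobs with $O(1)$ colours so that jobs of one colour have the same size and share no eligible machine. For each colour create $g(a)$ *guards*, where $a$ is any job of that colour. Create $4\delta$ further guards without a colour. Jobs and guards are the *active* alternatives; there are $O(N)$ of them. All other rivals are dummies.

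Each active alternative has a *demand* $\mathrm{dem}(a)$. A job has demand $|a|$. In the swap case, a coloured guard has demand equal to minus the number of jobs of its colour. All other demands, including those of all guards in the footrule case, are $0$.

Each machine has a preference consisting of, in order:

- $c$;
- for each eligible job, that job, the guards of its colour, and $4\delta$ dummies;
- the remaining jobs, then the remaining guards, then the remaining dummies.

We add four auxiliary preferences. Let $T=N+3+m-\delta$. Three of them have $c$ first and the $j$th active alternative in position $jR$. The fourth has $c$ last, and places each active $a$ so that its total over the whole profile is $T+1-\mathrm{dem}(a)$.

For the $j$th active alternative, this last position is $m-3jR+w_j$, where $w_j=O(N^2)$ does not depend on $m$ or $R$. Take $R=2+\max_j|w_j|$, and let $m$ be a large constant multiple of $N^3$. The positions are then distinct and lie in $[m-1]$. Dummies fill the free positions, in one order in two auxiliary preferences and in the reverse order in the other two. Each dummy has total at least $2m-O(N)$.

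*Yes instances.* In the fourth auxiliary preference move $c$ up $\delta$ positions, making its total $T$. In the swap case, move each job $a$ down $|a|$ positions on its assigned machine. In the footrule case, exchange it with the dummy $|a|$ positions below. Every active alternative then has total at least $T+1$, and dummies have much larger totals. The radius is $\delta$ for swaps and $2\delta$ for the footrule.

*No instances.* Suppose a successful profile has at most $1+\varepsilon$ times this radius, where $\varepsilon<1/20$ and $N\ge1/\varepsilon$. In each preference, the downward displacements sum to at most $(1+\varepsilon)\delta\le2\delta$, and so do the upward ones. Call a quantity *small* if it is $O(\varepsilon N\delta)$, with a constant depending only on $B$.

The total of $c$ is at least $T-\varepsilon\delta$. Let $\mathrm{err}(a)$ be $\varepsilon\delta$ plus the downward displacement of $a$ in the auxiliary preferences. Then each active $a$ has net displacement at least $\mathrm{dem}(a)-\mathrm{err}(a)$ in the machine preferences, and the sum of these errors is small. From now on we consider only machine preferences.

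Let $\ell_i(a)$ be the positive part of the displacement of job $a$ on machine $i$. Thus
$$\sum_i\ell_i(a)\ge|a|-\mathrm{err}(a).\tag{8}$$
Call the move *long* if $a$ is eligible on $i$ and $\ell_i(a)>0.7|a|$. Call a job *bad* if it has no long move. Assign every other job to a machine where its move is long. A load of $3$ would need displacement above $1.05\delta$, so all loads are at most $2$. Hence at least $\eta N$ jobs are bad, and their total length is at least $\eta N\delta/2$. We show that this total length is small, which is a contradiction for a sufficiently small constant $\varepsilon$.

*Footrule distance.* Up to a small quantity, the jobs need net displacement $N\delta$, and only $(1+\varepsilon)N\delta$ downward displacement is available. So the upward displacement of jobs and the downward displacement of non-jobs are small. Guards have demand $0$, so their upward displacement is small too.

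Each cut between adjacent positions is crossed equally often in the two directions. A cut crossed downward by an ineligible job can be crossed upward only by jobs and guards, since at least $4\delta$ guards follow the ineligible jobs. So the moves of ineligible jobs have small total length.

Now let an eligible job $a$ move down by $\ell\le0.7|a|$. Consider the $g(a)$ cuts between its original position and its last guard; no other job crosses them. If the first $\ell$ cuts are all crossed upward by guards, charge the move to these crossings. Otherwise an alternative from beyond the guards crosses the last $g(a)-\ell\ge\ell/7$ cuts upward. Non-jobs cross these cuts downward, and we charge the move to those crossings.

Different moves are charged on different cuts. So all moves that are not long have small total length. By (8), the bad jobs have small total length.

*Swap distance.* Call an inversion *useful* if a non-job overtakes a job. The net displacement of the jobs is at most the number of useful inversions. So the number of other inversions is small.

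Let $K$ count the inversions in which a guard overtakes a job. The net displacement of the guards is at most $-K$ plus a small quantity. Their demands sum to $-\sum_ag(a)$, where the sum is over jobs. So $K$ is at most $\sum_ag(a)$ plus a small quantity.

Put $k_i(a)=\min\{\ell_i(a),g(a)\}$ for a long move, and $k_i(a)=\ell_i(a)$ otherwise. At least $\ell_i(a)$ alternatives overtake $a$, all starting within $2\delta$ positions of it. If $a$ is ineligible, they are jobs or guards. If $a$ is eligible, either they are all its guards, or some alternative $b$ from beyond its guards overtakes it. In the latter case each of its guards overtakes $a$ or is overtaken by $b$.

In every case we find $k_i(a)$ inversions that are counted in $K$ or are not useful. No inversion is found twice, since eligible jobs of one machine have different guards. So $\sum_{a,i}k_i(a)$ is at most $\sum_ag(a)$ plus a small quantity. By (8), $\sum_ik_i(a)$ is at least $g(a)-\mathrm{err}(a)$ for every job, and at least $g(a)+0.2|a|-\mathrm{err}(a)$ for a bad job. Again the bad jobs have small total length. ∎

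For maximin and Copeland$^\alpha$, moving $c$ to the top everywhere gives ratio $m-1$ whenever $\mathrm{OPT}>0$. This is almost optimal. As in the argument for swap bribery in [EF10], we reduce from a possible winner problem. Here distance takes the place of prohibitive prices.

**Theorem 15.** Let $\varepsilon>0$ and $\alpha\in[0,1]$. For maximin and Copeland$^\alpha$, with any of the three distances, achieving $m^{1-\varepsilon}\,\mathrm{OPT}$ is NP-hard.

*Proof.* Consider the following *marked problem*. Each preference has one marked interval, possibly empty. We ask whether reordering the marked intervals can make $c$ the unique winner.

For maximin, this contains the unique-winner version of unweighted coalitional manipulation with two manipulators, which is NP-complete [XZP+09].

For Copeland$^\alpha$, we reduce from 3-SAT in which every literal occurs in exactly two clauses [BKS03], adapting the graph balancing gadget of [EKS14]. The *core* alternatives are $c$, the literals, the clauses, and one alternative $b_x$ for each variable $x$. For each variable, one preference has marked interval $\{x,\bar x,b_x\}$. For each clause $C$ and literal $l\in C$, one has marked interval $\{l,C\}$. Pairs inside a marked interval are *contested*; each lies in only one such interval.

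Let the core have size $s$, and orient its uncontested pairs arbitrarily. Add $4s+1$ alternatives forming a regular tournament; each can win at most $3s$ pairs overall. Orient their pairs with the core so that the numbers of uncontested wins are $3s+1$ for $c$, $3s-1$ for each $b_x$, and $3s-2$ for each literal and clause.

Make the number of preferences odd by adding an unmarked one if necessary. Using pairs of unmarked preferences [McG53], make all margins $\pm1$ with these orientations, where a contested pair agrees with its marked interval. After any reordering, each contested pair is still decided by that interval, and there are no ties.

Now $c$ is the unique winner exactly when each $b_x$ wins at most one contested pair and each literal and clause wins at most two. In that case a literal is first in each variable interval; declare it false. It must lose to both its clauses. Each clause loses to one of its literals, which is therefore true.

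Conversely, take a satisfying assignment. Order each variable interval as false literal, $b_x$, true literal, and put exactly the true literals above their clauses. This makes $c$ the unique winner. So the marked problem is NP-hard for both rules.

Now take a marked instance with $m_0\ge2$ alternatives and $n_0\ge1$ voters. Add $n_0+1$ pairs of mutually reversed unmarked preferences, so that $n-2>n_0$. In each preference insert $L$ new dummies after every original alternative, except between two members of the marked interval. Put the dummies of all other preferences at the bottom.

At radius at most $L/2$, alternatives more than $L$ positions apart keep their order. So original alternatives are reordered only within marked intervals, and their mutual margins lie in $[-n_0,n_0]$. Each beats every dummy by at least $n-2$. Their maximin scores are therefore unaffected by the dummies, their Copeland scores rise equally, and no dummy wins.

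For $L\ge2m_0^2$, a Yes instance thus has $\mathrm{OPT}\le m_0^2$, and a No instance has $\mathrm{OPT}>L/2$. Since $m\le2nm_0L$, taking $L$ to be a sufficiently large constant power of $nm_0$ makes the gap exceed $m^{1-\varepsilon}$. ∎

Finally, the ratio in Theorem 5 is the best possible.

**Theorem 16.** For Bucklin and simplified Bucklin with the swap or footrule distance, beating ratio $4/3$ is NP-hard.

*Proof.* By Lemma 2 it suffices to treat simplified Bucklin with swaps. Take a 3-dimensional matching instance with $N>t$, and a large integer $L>3t$. The alternatives are $c$, the $3t$ elements, and dummies. There are $2N+1$ preferences.

1. Each triple has a preference with its elements in positions $9L-2,9L-1,9L$, and with $c$ in position $13L$.
2. There are $N+1$ further preferences. In $t+1$ of them $c$ is first. Each element $e$ is within the first $L$ positions in $N+1-\deg(e)$ of them.

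All other positions among the first $20L$ hold dummies, and each dummy is used in this way once.

Given a perfect matching, move the three elements of each chosen triple down $L+3$ positions. For every other triple, move $c$ up $3L$ positions. Only $c$ has a majority at level $10L$, so $\mathrm{OPT}\le3L+9$.

Suppose that at radius less than $4L$ only $c$ has a majority at some level $k$. Every element keeps a majority at level $13L$, so $k<13L$. No alternative reaches level $k$ from beyond position $20L$. So $c$ is within level $k$ for at least $N-t\ge1$ triples, which implies $k>9L$.

The occurrences of elements in the first $L$ positions stay within level $k$. Hence every element must end outside level $k$ for some triple containing it. For that triple $c$ is also outside level $k$, because overtaking the element takes at least $4L$ swaps. At most $t$ triples therefore cover all elements, and they form a perfect matching. ∎

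## 5 Conclusion and Future Direction

Without prices, the NP-completeness of local bribery gives very different degrees of worst-case protection. Under maximum displacement, an efficient briber loses at most one position for Bucklin and a lower order term for Borda. Under the swap and footrule distances, she loses a constant factor for these rules and for $k$-approval. For maximin and Copeland$^\alpha$, no guarantee much better than that of the trivial attack is possible unless $\mathsf P=\mathsf{NP}$.

Several questions remain. We do not know whether the error in Theorem 7 can be made polylogarithmic or constant. For the swap and footrule distances, the best ratios for Borda and for $k$-approval with $k\ge3$ are open, and we have not derandomized Theorem 6. It would also be interesting to allow prices, since our Borda algorithms may change every preference.
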